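# Heeding the Loudest Signal: Long-Run Beliefs about Two Models under Costly Bayesian Updating

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kominers, Mu, and Peysakhovich (2019) construct information structures, tailored to the agent's discount factor, under which any small cost of updating leads almost surely to a false belief. We strengthen this result in two directions. As in their construction, there are two models of the world, utility is logarithmic, and signals are finite with full support. First, for myopic or sufficiently impatient agents, we classify long-run beliefs at small costs for all information structures except explicit boundary cases. If the two models allow the same outcomes, mislearning is generic: the agent settles on the model favored by the single strongest signal, whichever model is true. Second, we give an open set of two-signal structures under which mislearning is certain at every discount factor and in every Markov equilibrium of a sophisticated agent. The range of small costs for which this happens does not depend on his patience.

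## 1 Introduction

A Bayesian who sees enough informative signals learns the truth. Kominers, Mu, and Peysakhovich (2019), henceforth KMP, ask what happens if he must pay to incorporate a signal after seeing it, and forgets the signal otherwise. Their strongest finding is their Proposition 5. Given a discount factor, a prior, and $\eta>0$, there is an information structure under which, for every small cost, the agent's limiting belief in the true model is almost surely below $\eta$.

KMP's construction pits an almost uninformative signal for the truth against a rare signal for the alternative. Their proof is written for a myopic agent, and they sketch an extension in which the rare signal is made rarer still for a patient one. This leaves two questions. Is mislearning confined to special information structures? And, for a fixed structure, does enough patience cure it?

We show that the answer to both is no. Throughout, we work with two models of the world, log utility, and finitely many signals with full support.

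We first classify long-run beliefs when the cost is small and the agent is myopic or sufficiently impatient (Proposition 1). Outside explicit boundary cases, closed-form expressions determine whether he settles on one model, cycles forever, or does either depending on the exact cost. *The answer does not depend on which model is true.*

The classification is simplest when the two models allow the same outcomes. The agent then settles on the model favored by the signal with the most extreme likelihood ratio, however rare that signal is and however slight its advantage (Proposition 2). Thus, for almost every signal structure, KMP's conclusion holds when one of the two models is true. Nor do the exceptions restore learning: no information structure lets a myopic agent with a small cost learn under both models (Proposition 3).

We then turn to patient agents, who anticipate that their future selves will also discard signals. We exhibit an open set of two-signal structures, each of which causes mislearning at *all* discount factors and in all Markov equilibria (Proposition 4). This reverses the order of the quantifiers in KMP's result. The bound on the cost is also uniform in the discount factor.

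### 1.1 Related Literature

The model, the notion of decision value, and its Kullback–Leibler (KL) formula are due to KMP. We also borrow two of their ideas. One is to ask whether an accepted signal can carry beliefs into a trap, which drives their Propositions 4 and 5. The other is to bound a patient agent's payoff by that of a costless learner, as in their Proposition 3. Our additions are the general criterion for entering a trap, and estimates of equilibrium payoffs that are uniform in patience.

Compte and Postlewaite (2012) and Compte (2023) study agents who ignore weak evidence and can therefore come to favor one theory regardless of the truth. Their censoring threshold is a fixed level of signal strength, so it eventually censors none of finitely many informative signals as it shrinks. Here censoring depends on the current belief, and its effects survive as the cost vanishes. Extreme likelihood ratios also govern optimal finite-memory rules (Hellman and Cover (1970); Wilson (2014)).

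Frick, Iijima, and Ishii (2023) show that vanishingly small misspecification can produce extreme failures of learning when learning is slow. Kaji, Kandori, and Yamamoto (2026) obtain incomplete learning by correctly specified agents whose actions generate their data. Our agent knows the signal distributions, and his signals are exogenous. In Halpern and Pass (2011) and Vaccari (2024), the agent pays before seeing the costly information, so he cannot select it by its content.

## 2 Baseline Setup

There are two **models of the world**, $a$ and $b$. They are distinct distributions on a finite set $\Omega$ of outcomes, each of which is possible under at least one model. Under model $\theta$, signals are drawn independently from a distribution $\lambda_\theta$ on a finite set $S$. We assume that $\lambda_a\ne\lambda_b$ and that both have full support. An **information structure** is a list $(a,b,\lambda_a,\lambda_b)$.

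We record a belief by the log-odds $x\in\mathbb R$ of $b$, so that $b$ has probability $p(x)=e^x/(1+e^x)$. Each period the agent sees a signal $s$. He either discards it, or pays $c>0$ and moves from $x$ to $x+\ell_s$, where $\ell_s=\log(\lambda_b(s)/\lambda_a(s))$. He then allocates one unit across outcomes according to the belief he has retained. With log utility, his payoff under $\theta$ is
$$u_\theta(x)=\sum_\omega\theta(\omega)\log\big((1-p(x))a(\omega)+p(x)b(\omega)\big).$$
For a pair $U=(U_a,U_b)$, write $\langle y,U\rangle=(1-p(y))U_a+p(y)U_b$. Set
$$v(y)=\langle y,u(y)\rangle,\qquad D(y\|x)=v(y)-\langle y,u(x)\rangle .$$
Thus $D(y\|x)$ is the KL divergence between the outcome distributions induced by $y$ and $x$.

Let $x_0$ be the prior and $\delta\in[0,1)$ the discount factor. A **policy** gives the probability $\sigma(x,s)$ of accepting $s$ at each $x$ in the countable set $x_0+\sum_s\ell_s\mathbb Z$. Let $x_t$ be the retained belief and let $\mathbf 1_t$ indicate an update in period $t$, with $\mathbf 1_0=0$. The continuation payoff of an agent who has just retained $x$ is
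$$U_\theta(x)=\mathbb E_\theta\Big[\sum_{t\ge0}\delta^t\big(u_\theta(x_t)-c\mathbf 1_t\big)\ \Big|\ \text{start at }x\Big].$$

**Definition 1.** *The **decision value** of $s$ at $x$ is*
$$G(x,s)=\langle x+\ell_s,\ U(x+\ell_s)-U(x)\rangle .$$
*A policy is a (Markov) **equilibrium** if $\sigma(x,s)=1$ whenever $G(x,s)>c$, and $\sigma(x,s)=0$ whenever $G(x,s)<c$. A belief $x$ is a **trap** if $\sigma(x,s)=0$ for all $s$.*

This formalizes KMP's sophisticated agent as a consistent planner in the sense of Strotz (1955). He evaluates both options using the signal in front of him and predicts his later behavior correctly. He draws no inference from signals he may have discarded earlier. When $\delta=0$, we recover KMP's formula $G(x,s)=D(x+\ell_s\|x)$.

Since $|u_\theta|$ grows at most linearly, $G$ is continuous in $\sigma$ in the product topology. An equilibrium therefore exists by the Kakutani–Fan–Glicksberg theorem.

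## 3 Costly Updating near Certainty

As a function of the probability $q$ of $b$, the value $v$ has second derivative
$$h(q)=\sum_\omega\frac{(b(\omega)-a(\omega))^2}{(1-q)a(\omega)+qb(\omega)}.$$
Hence
$$D(y\|x)=\int_{p(x)}^{p(y)}(p(y)-q)\,h(q)\,dq, \tag{1}$$
and $D$ grows as either argument moves away from the other.

Let $k_\theta=2$ if $\theta$ gives every outcome in $\Omega$ positive probability, and $k_\theta=1$ otherwise. As $q\to1$, $h(q)$ is asymptotic to a positive multiple of $(1-q)^{k_b-2}$, and similarly as $q\to0$. Put $\varphi_2(r)=(r-1)^2$ and $\varphi_1(r)=r\log r-r+1$. By (1), there are $K_a,K_b>0$ such that for each $\ell\neq0$,
$$D(x+\ell\|x)\sim\begin{cases}K_b\,e^{-k_bx}\,\varphi_{k_b}(e^{-\ell})&\text{as }x\to+\infty,\\ K_a\,e^{k_ax}\,\varphi_{k_a}(e^{\ell})&\text{as }x\to-\infty.\end{cases} \tag{2}$$
Setting these expressions equal to $c$ gives two cutoffs for each signal with $\ell_s\ne0$:
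$$x_s^+=\frac1{k_b}\log\frac{K_b\varphi_{k_b}(e^{-\ell_s})}{c},\qquad x_s^-=-\frac1{k_a}\log\frac{K_a\varphi_{k_a}(e^{\ell_s})}{c}.$$

**Lemma 1.** *Fix an information structure and $\tau>0$. There are $\bar\delta,\bar c>0$ such that, for $\delta\le\bar\delta$ and $c\le\bar c$, every equilibrium has the following property. Each $s$ with $\ell_s\neq0$ is surely accepted on $[x_s^-+\tau,\ x_s^+-\tau]$ and surely rejected outside $(x_s^--\tau,\ x_s^++\tau)$.*

Let $A$ and $B$ be the strongest signals for $a$ and for $b$, and write
$$\ell_A=\min_s\ell_s=-\alpha,\qquad \ell_B=\max_s\ell_s=\beta,\qquad R_a=e^\alpha,\qquad R_b=e^\beta .$$
An agent leaning toward $b$ stops heeding all contrary evidence once he passes $x_A^+$. The farthest that an accepted $B$ can take him is about $x_B^++\beta$. We call the difference $w_b=x_B^++\beta-x_A^+$ the **window** of $b$, and define $w_a$ symmetrically. Windows do not depend on $c$. Writing $\theta'$ for the other model,
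$$w_\theta=\begin{cases}\log\dfrac{R_\theta-1}{R_{\theta'}-1}&\text{if }k_\theta=2,\\[3mm] \log\dfrac{R_\theta-1-\log R_\theta}{R_{\theta'}\log R_{\theta'}-R_{\theta'}+1}&\text{if }k_\theta=1.\end{cases} \tag{3}$$

For $R>1$ we have $R-1-\log R<\varphi_1(R)$, as one sees by differentiating. So $w_\theta\ge0$ implies $R_\theta\ge R_{\theta'}$, with strict inequality unless $k_\theta=2$ and $w_\theta=0$. In particular, if one window is positive, the other is negative.

## 4 Belief Dynamics

Fix $\eta\in(0,\frac12)$.

**Definition 2.** *The agent **settles on $\theta$** if, almost surely, his belief is eventually constant and gives $\theta$ probability above $1-\eta$. He **cycles** if, almost surely, $\liminf_t p(x_t)<\eta$ and $\limsup_t p(x_t)>1-\eta$.*

If beliefs move on a grid, they may miss a narrow window. Let the **span** $d$ be the largest positive number of which every $\ell_s$ is an integer multiple. Set $d=0$ if there is no such number, which is the case for almost every pair $(\lambda_a,\lambda_b)$.

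**Proposition 1.** *For each information structure there is $\bar\delta>0$ with the following property. For every prior and every $\eta$, the statements below hold for all $\delta\in[0,\bar\delta]$, in every equilibrium, and whichever model is true.*

1. *If $w_\theta>d$, the agent settles on $\theta$ for all sufficiently small $c$.*
2. *If $w_a<0$ and $w_b<0$, he cycles for all sufficiently small $c$.*
3. *If $0<w_\theta<d$, he settles on $\theta$ for some arbitrarily small costs and cycles for other arbitrarily small costs.*

Only boundary cases, in which a window equals $0$ or $d$, are left out. The proof is in the appendix. It shows that a negative window keeps the agent responsive to contrary evidence forever. A window wider than $d$, on the other hand, can be hit by a finite string of signals, and such a string eventually occurs under either model.

The myopic constructions in KMP's appendix both have $k_a=k_b=1$. Their cycling example has $R_a=R_b$, so it falls under part 2. Their mislearning example fixes $R_b$ and sends $R_a\to1$, so it falls under part 1.

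When the models allow the same outcomes, the slightest asymmetry suffices.

**Proposition 2.** *Suppose that every outcome possible under $a$ is possible under $b$, and that $R_b>R_a$. Then there is $\bar\delta>0$ such that, for $\delta\le\bar\delta$, every prior, and all sufficiently small $c$, the agent settles on $b$ in every equilibrium, even if $a$ is true.*

*Proof.* Here $k_b=2$, so
$$w_b=\log\frac{R_b-1}{R_a-1}>\log\frac{R_b}{R_a}=\beta-\alpha>0 .$$
If $d>0$, then $\beta-\alpha$ is a positive multiple of $d$. Hence $w_b>d$, and Proposition 1 applies. $\square$

A tie $R_a=R_b$ requires $\lambda_a(s)\lambda_a(s')=\lambda_b(s)\lambda_b(s')$ for some $s,s'$. So when $a$ and $b$ have the same support, Proposition 2 or its mirror image covers an open set of signal structures of full measure.

For myopic agents, a weaker conclusion holds with no exceptions.

**Proposition 3.** *Let $\delta=0$. For every information structure there is a model $\theta$ that cannot be learned. That is, for every prior, all sufficiently small $c$, and every equilibrium, beliefs almost surely do not converge to a limit giving $\theta$ probability at least $\frac12$, even if $\theta$ is true.*

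### 4.1 Example: Rare Events

Suppose an event has probability $q_a$ under $a$ and $q_b$ under $b$, where $0<q_a<q_b<1$. Each signal reports whether the event occurred in an independent trial. Then $R_b=q_b/q_a$ and $R_a=(1-q_a)/(1-q_b)$, so $R_b>R_a$ exactly when $q_b(1-q_b)>q_a(1-q_a)$.

By Proposition 2, a sufficiently impatient agent with a small cost settles on whichever probability is closer to one half. In KMP's city example, the chance of robbery is either $.01$ or $.2$. Our agent ends up nearly certain that it is $.2$, even when the city is safe.

### 4.2 Patient Agents

A patient agent values a signal for its effect on all his later decisions, including his later decisions to update. We do not have a cutoff description of his equilibria. Nevertheless, patience does not protect him. Consider the following signal distributions:

| Signals / Models | $a$ | $b$ |
|---|---|---|
| $A$ | $1-\epsilon$ | $1-\rho$ |
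| $B$ | $\epsilon$ | $\rho$ |

**Proposition 4.** *For each $\rho\in(0,1)$ there is $\bar\epsilon>0$, which can be chosen locally uniformly in $\rho$, such that the following holds for every $\epsilon\in(0,\bar\epsilon)$. For any distinct outcome distributions $a,b$, any prior, and any $\eta$, there is $\bar c>0$ such that the agent settles on $b$*

- *for every $c\in(0,\bar c)$,*
- *for every $\delta\in[0,1)$,*
- *in every equilibrium, and whichever model is true.*

Taking $a$ to be true gives KMP's Proposition 5 with one information structure, and one bound on the cost, for all discount factors.

The proof compares $c$ with a single index $N(x)$ of how much information is worth at belief $x$. At a trap near $a$, even signal $B$ is rejected. Because $B$ is very strong, $N$ must then be far below $c$, so no self would pay to move there.

The harder step is to exclude permanent cycling. Cycling near $b$ requires a long stretch of beliefs on which $A$ is accepted and $B$ is rejected. Rejecting $B$ on that stretch turns out to require great patience. But a very patient agent would then pay more in updating costs than any equilibrium allows.

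### 4.3 Discussion

*Infrequent signals.* Propositions 1 and 2 apply at any given $\delta<1$ if signals arrive rarely enough. Suppose a signal arrives with probability $\nu$ each period under both models, and let $\kappa=1-\delta+\delta\nu$. Then $\kappa U$ solves the original recursion for continuation payoffs with discount factor $\delta\nu/\kappa$ and cost $\kappa c$. The two problems thus have the same equilibria, and $\delta\nu/\kappa\to0$ as $\nu\to0$.

*Speed.* Mislearning is slow when costs are small. Suppose part 1 of Proposition 1 holds for $b$, while $a$ is true. For small $\tau$, let $\underline x=\max_s x_s^-+\tau$ and $\bar x=\min_sx_s^+-\tau$. The odds $e^{x_t}$ have zero drift on $[\underline x,\bar x]$, and drift at most $e^{\underline x+\beta}$ below it.

For small $c$, the belief therefore falls below $\underline x$ before exceeding $\bar x$ with probability at least $\frac12$. From there, optional stopping shows that the time $T$ needed to exceed $\bar x$ satisfies $e^{\bar x}\le e^{\underline x}+e^{\underline x+\beta}\,\mathbb E T$. So the expected time to settle is at least of order $c^{-1/k_a-1/k_b}$.

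## 5 Conclusion

With two models and a small updating cost, an impatient agent's long-run beliefs are generically governed by the strongest available signals rather than by the truth. For an open set of two-signal structures, no amount of patience changes this. We have not classified all information structures for very patient agents, and we have not treated more than two models.

## A Proofs Omitted from the Main Text

### Preliminaries

*Curvature.* Let $J(x)=p^2(1-p)^2h(p)$, where $p=p(x)$. The function $qh(q)$ is nondecreasing and $(1-q)h(q)$ is nonincreasing. It follows that $J$ is bounded and $|(\log J)'|\le2$.

In log-odds, (1) reads
$$D(y\|x)=\int_x^y\frac{p(y)-p(\xi)}{p'(\xi)}J(\xi)\,d\xi .$$
Since $|(\log p')'|\le1$, for $r=|y-x|$ and any $z$ between $x$ and $y$ we get
$$\tfrac12r^2e^{-3r}J(z)\le D(y\|x)\le\tfrac12r^2e^{3r}J(z). \tag{4}$$

*Regret.* Under $\mathbb P_y$, draw $\theta$ according to belief $y$. Let $y_t$ be the Bayesian posterior after *all* of the first $t$ signals, with $y_0=y$. A costless learner earns $W(y)=\sum_{t\ge0}\delta^t\mathbb E_yv(y_t)$, which is convex in $p(y)$.

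Let our agent start from $x$ and face the same signals. Given those signals and his own randomization, his expected utility in period $t$ is $v(y_t)-D(y_t\|x_t)$. His regret is therefore
$$Q(y,x):=W(y)-\langle y,U(x)\rangle=\mathbb E_y\sum_{t\ge0}\delta^t\big(D(y_t\|x_t)+c\mathbf 1_t\big)\ge0. \tag{5}$$
Writing $Q(x)=Q(x,x)$, we have
$$G(x,s)=Q(x+\ell_s,x)-Q(x+\ell_s). \tag{6}$$

### Proof of Lemma 1

Let $y=x+\ell_s$ and expand (6) using (5). The $t=0$ terms contribute $D(y\|x)$. In the period-$t$ terms, all beliefs lie within $(t+1)\max(\alpha,\beta)$ of $x$. So by (4) and the bound on $(\log J)'$, there is $K$, depending only on the information structure, such that
$$|G(x,s)-D(y\|x)|\le\sum_{t\ge1}\delta^t\big(K^tD(y\|x)+c\big).$$
For small $\delta$, it follows that $G>c$ whenever $D(y\|x)\ge e^{\tau/2}c$, and $G<c$ whenever $D(y\|x)\le e^{-\tau/2}c$.

Choose $M$ so that (2) is accurate within a factor $e^{\tau/2}$ for $|x|\ge M$. For small $c$, we have $x_s^-<-M$ and $x_s^+>M$, and $D(y\|x)\ge e^{\tau/2}c$ on $[-M,M]$. The lemma now follows from the definition of the cutoffs. $\square$

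### Proof of Proposition 1

Apply Lemma 1 with $2\tau$ smaller than every nonzero number among $|\ell_s|$, $|w_\theta|$, and $|w_\theta-d|$. As $c\to0$, we have $x_s^\pm\to\pm\infty$. So all informative signals are surely accepted on any given bounded interval once $c$ is small.

*Where updates land.* Both $e^{2\ell}\varphi_2(e^{-\ell})=(e^\ell-1)^2$ and $e^\ell\varphi_1(e^{-\ell})=e^\ell-1-\ell$ increase on $\ell>0$. Hence $x_s^++\ell_s\le x_B^++\beta$ when $\ell_s>0$. When $\ell_s<0$, we have $x_s^+\le x_A^+$. By Lemma 1,
$$\text{upward moves land below }x_A^++w_b+\tau,\quad\text{and downward moves land below }x_A^+-\tau. \tag{7}$$
Moreover, no downward move is made from $x\ge x_A^++\tau$.

Let $I=[x_B^-+\tau,\ x_A^+-\tau]$, which contains the prior for small $c$. By (7), beliefs never rise above $I$ if $w_b<0$. Symmetrically, they never fall below $I$ if $w_a<0$.

*Part 2.* Beliefs stay in $I$. Fix $M$ with $p(M)>1-\eta$. From any point of $I$, a run of $B$'s of bounded length takes the belief above $M$, and a run of $A$'s of bounded length takes it below $-M$. Both runs occur infinitely often almost surely, so the agent cycles.

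*Part 1.* Let $w_b>d$. Then $w_a<0$, so beliefs never fall below $I$. The interval
$$T=[x_A^++\tau-\beta,\ x_B^+-\tau]$$
has length $w_b-2\tau>d$. At any point of $T$, signal $B$ is surely accepted and leads to $[x_A^++\tau,\infty)$. From there the belief never returns to $I$.

The finite sums of the $\ell_s$ form a semigroup in the circle $\mathbb R/\beta\mathbb Z$. A closed subsemigroup of a compact group is a group. So this semigroup is dense if $d=0$, and equals $d\mathbb Z/\beta\mathbb Z$ if $d>0$. Hence there is a finite set of signal strings, independent of $c$, whose sums meet every arc of length $w_b-2\tau$.

Starting from any $x\in I$, consider the following signals:

- a run of $A$'s or of $B$'s that brings the belief into $[-\alpha,\beta]$;
- one of the strings above, chosen to make the belief congruent modulo $\beta$ to a point of $T$;
- a run of $B$'s up to that point, followed by one more $B$.

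For small $c$, every informative signal in this sequence is surely accepted. The length of the sequence is bounded uniformly in $x\in I$. So each visit to $I$ is followed within a bounded time by permanent exit, with probability bounded away from zero. Almost surely, $I$ is visited only finitely often.

After the last visit there are no downward moves, by (7). Upward moves have size bounded below and land in a bounded set. Thus the belief is eventually constant, at a value above $x_A^+-\tau$. This exceeds $M$ for small $c$.

*Part 3.* Let $0<w_b<d$. Beliefs lie in the grid $x_0+d\mathbb Z$, and $x_A^+$ increases continuously to infinity as $c\to0$.

For some arbitrarily small $c$, the grid meets $T$. Since the strings can be chosen to cover $d\mathbb Z/\beta\mathbb Z$, the proof of part 1 then applies.

For other arbitrarily small $c$, the grid misses $[x_A^+-\tau,\ x_A^++w_b+\tau]$, whose length is less than $d$. By (7) and $w_a<0$, beliefs then stay in $I$, and the proof of part 2 applies. $\square$

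### Proof of Proposition 3

A convergent belief is eventually constant, and $A$ occurs infinitely often. So it suffices to show, after possibly exchanging the models, that $A$ is surely accepted at every reachable $z\ge0$. If some window is negative, take it to be $w_b$. The claim then follows from (7) and Lemma 1.

Otherwise both windows are nonnegative, which by (3) forces $\alpha=\beta$ and $k_a=k_b=2$. Then $h$ is smooth and strictly convex on $[0,1]$, so it is strictly decreasing near $0$ or strictly increasing near $1$. By symmetry, assume that $h(p(x))$ is strictly increasing for $x\ge M-\beta$, where $M>|x_0|$.

For small $c$, signal $A$ is surely accepted on $[0,M]$. By (7), it is also surely accepted at any $z\geq0$ reached by a downward move. Suppose finally that $z>M$ is reached by an upward move from $x$. Then $x\ge z-\alpha$, and
$$c\le D(z\|x)<D(x\|z)\le D(z-\alpha\|z).$$
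The strict inequality follows from (1) because $h$ is increasing; compare KMP's Lemma 1. So $A$ is surely accepted at $z$. $\square$

### Proof of Proposition 4

Here $\beta=\log(\rho/\epsilon)$ and $\alpha=\log\frac{1-\epsilon}{1-\rho}$. Assume $\beta\ge3$.

Throughout, $C$ denotes a positive constant that may change from line to line and *depends only on $\rho$*, locally uniformly. In particular, $1/C\le\alpha\le C$. We first take $\beta$ large relative to these constants. We then take $c$ small, independently of $\delta$ and of the equilibrium.

Let $H=1/(1-\delta)$, and define
$$F(x)=W(x)-Hv(x)=\sum_{t\ge1}\delta^t\,\mathbb E_xD(y_t\|x),$$
$$N(x)=F(x)+HJ(x),\qquad L(x)=1+\log^+\frac{N(x)}c .$$
We repeatedly use the fact that $N(x)\le CcL(x)^2$ implies $N(x)\le Cc$.

The proof relies on three lemmas. The first describes how $N$ varies with the belief. Let $\hat J$ be defined like $J$, with $W$ in place of $v$.

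**Lemma 2.**

*(a) The functions $\log N$ and $\log\hat J$ are $2$-Lipschitz, and $\hat J\ge J$.*

*(b) If $y$ lies between $0$ and $x$, and $r=|x-y|$, then*
$$N(x)\le8(1+r)e^{-r}N(y)\le16e^{-r/2}N(y).$$

*Proof.* Write $o=e^x$ and $f(o)=(1+o)v(x)$. Then
$$f''(o)=\frac1{(1+o)^2}\sum_\omega\frac{(b(\omega)-a(\omega))^2}{a(\omega)+o\,b(\omega)},\qquad J(x)=\frac{o^2f''(o)}{1+o}.$$
Let $Z_t=e^{y_t-y_0}$, which has mean $1$ under $a$. Put $g_t(\xi)=\mathbb E_a(\xi-Z_t)^+$ for $\xi\le1$, and $g_t(\xi)=\mathbb E_a(Z_t-\xi)^+$ for $\xi\ge1$. Then $0\le g_t\le1$, and $g_t$ is nonincreasing on $[1,\infty)$.

The law of the first $t$ signals under $\mathbb P_x$ has density $(1+oZ_t)/(1+o)$ with respect to their law under $a$. By Taylor's formula,
$$I_t(x):=\mathbb E_xD(y_t\|x)=\frac{\mathbb E_af(oZ_t)-f(o)}{1+o}=\int_0^\infty g_t(\xi)\,\frac{o^2f''(o\xi)}{1+o}\,d\xi .$$
The same change of measure gives
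$$\hat J(x)=\sum_{t\ge0}\delta^t\,\mathbb E_a\frac{(oZ_t)^2f''(oZ_t)}{1+o}=\sum_{t\ge0}\delta^t\,\mathbb E_xJ(y_t).$$
The elasticity of $f''$ lies in $[-3,0]$. So for each $\xi$, the elasticity of $o^2f''(o\xi)/(1+o)$ in $o$ lies in $[-2,2]$. This proves (a).

The argument for (b) uses no special feature of the signals, so by symmetry we may assume $x\le y\le0$. Let $\bar o=e^y$. The formula for $f''$ shows that
$$zf''(z)\le4z'f''(z')\quad\text{whenever }z\le z'\le1 .$$
Thus $J(x)/p(x)\le4J(y)/p(y)$. Next, split
$$\frac{I_t(x)}{p(x)}=\int_0^\infty g_t(z/o)f''(z)\,dz$$
at $o$ and $\bar o$.

- After rescaling, the first piece is at most $4\int_0^{\bar o}g_t(z/\bar o)f''(z)\,dz$.
- The second piece is at most $4r\bar of''(\bar o)=4rJ(y)/p(y)$.
- The third piece is at most $\int_{\bar o}^\infty g_t(z/\bar o)f''(z)\,dz$.

Hence $I_t(x)/p(x)\le4(I_t(y)+rJ(y))/p(y)$. Summing over $t$ gives $N(x)/p(x)\le4(1+r)N(y)/p(y)$. Finally, $p(x)/p(y)\le2e^{-r}$. $\square$

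The second lemma bounds regret in every equilibrium.

**Lemma 3.** *We have $Q(x)\le F(x)$, with equality if no signal has $G(x,s)>c$. Moreover, $Q(x)\le Hc$ and $Q(x)\le CcL(x)$.*

*Proof.* Continuation payoffs satisfy
$$(1-\delta)U_\theta(x)=u_\theta(x)+\delta\sum_s\lambda_\theta(s)\sigma(x,s)\big(U_\theta(x+\ell_s)-U_\theta(x)-c\big).$$
Let $V(x)=\langle x,U(x)\rangle$. Averaging over $\theta$ and using Definition 1, we get
$$(1-\delta)V(x)=v(x)+\delta\,\mathbb E_x(G(x,s)-c)^+,\qquad \mathbb E_xG(x,s)=\mathbb E_xV(y_1)-V(x). \tag{8}$$
So $V\ge Hv$, with equality if no signal has $G>c$. This is the first claim.

Using $(G-c)^+\ge G-c$ in (8) gives $V(x)\ge v(x)+\delta(\mathbb E_xV(y_1)-c)$. Since $W(x)=v(x)+\delta\mathbb E_xW(y_1)$, it follows that
$$Q(x)\le\delta\big(c+\mathbb E_xQ(y_1)\big).$$
As $Q\le F$ is bounded, we obtain $Q\le Hc$. We also see that $Q(y_t)+ct$ is a submartingale under $\mathbb P_x$.

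Suppose $x\le0$; the other case is symmetric. Let $r=2L(x)$, and let $T$ be the time at which $y_t$ leaves $(x-r,\ 4|x|+r)$. By Lemma 2,
$$N(y_T)\le16e^{-r/2}N(x)\le16c,$$
where for an exit at the top we use $N(0)\le e^{2|x|}N(x)$.

Let $\zeta=\sum_s\sqrt{\lambda_a(s)\lambda_b(s)}$. Then $\zeta\le\sqrt{1-(\rho-\epsilon)^2}\le1-1/C$. Markov's inequality applied to $Z_t^{\pm1/2}$ gives
$$\mathbb P_a(T>t)\le e^{r/2}\zeta^t,\qquad \mathbb P_b(T>t)\le e^{(5|x|+r)/2}\zeta^t .$$
Since probabilities are also at most $1$, summing over $t$ gives $\mathbb E_aT\le C(1+r)$ and $\mathbb E_bT\le C(1+r+|x|)$. As $p(x)\le e^{-|x|}$, we get $\mathbb E_xT\le C(1+r)$. By optional stopping,
$$Q(x)\le\mathbb E_xN(y_T)+c\,\mathbb E_xT\le CcL(x).\qquad\square$$

The third lemma translates these bounds into behavior. It uses the regret from never updating,
$$\Phi(y,x)=W(y)-H\langle y,u(x)\rangle=F(y)+HD(y\|x)=\sum_{t\ge0}\delta^t\mathbb E_yD(y_t\|x).$$
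By (4), the monotonicity of $D$, and Lemma 2(a),
$$\Phi(y,x)\le CN(x)\ \text{ if }|y-x|\le\max(1,\alpha),\qquad \Phi(y,x)\ge N(y)/C\ \text{ if }|y-x|\ge1. \tag{9}$$

**Lemma 4.**

*(a) We have $G(x,A)\le CN(x)$. If $x+\beta\le0$, then $G(x,B)\le C\beta N(x+\beta)$. The beliefs that are not traps form a bounded set.*

*(b) There is $C_1$, depending only on $\rho$, such that if $N(x)>C_1c$, then some signal has $G(x,s)>c$.*

*(c) If $x\ge0$ and $G(x,B)\le c$, then $N(x)\le CHcL(x)$.*

*Proof.* (a) Let $y=x+\ell_s$, and let $y'=x\pm1$ lie on the other side of $x$. The difference $Q(\cdot,x)-\Phi(\cdot,x)$ is affine in $p$. It is at most $0$ at $x$ by Lemma 3, and at least $-\Phi(y',x)$ at $y'$ by (5). Extrapolating to $y$ and using (6),
$$G(x,s)\le Q(y,x)\le\Phi(y,x)+\mu\,\Phi(y',x),\qquad \mu=\frac{|p(y)-p(x)|}{|p(x)-p(y')|}\le Ce^{|\ell_s|}.$$
For $s=A$, the claim follows from (9).

For $s=B$ and $y\le0$, (9) and Lemma 2(b) give $\mu\Phi(y',x)\le C\beta N(y)$. Also, since $qh(q)$ is nondecreasing, (1) gives
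$$D(y\|x)\le p(y)^2h(p(y))\log\frac{p(y)}{p(x)}\le4\beta J(y).$$
So $\Phi(y,x)\le C\beta N(y)$ as well.

For arbitrary $x$, the same extrapolation bounds $G(x,s)$ by a multiple of $N(x)$, with a factor that may depend on $\beta$. By Lemma 2(b), $N(x)\to0$ as $|x|\to\infty$. So all sufficiently extreme beliefs are traps.

(b) Suppose no signal has $G>c$. By Lemma 3, $F(x)=Q(x)\le CcL(x)$ and $V(x)=Hv(x)$. By (8), $V\ge Hv$, and (4),
$$c\ge\mathbb E_xV(y_1)-V(x)\ge H\,\mathbb E_xD(y_1\|x)\ge H(1-\rho)D(x-\alpha\|x)\ge HJ(x)/C .$$
Thus $N(x)\le CcL(x)$, and so $N(x)\le C_1c$.

(c) By Lemma 2(b), $L(x+\beta)\le CL(x)$. So by (6) and Lemma 3, $Q(\cdot,x)$ is at most $CcL(x)$ at both $x$ and $x+\beta$. By convexity in $p$, the same bound holds on $[x,x+\beta]$.

Take any $y'<y<y''$ whose consecutive gaps belong to $\{1,\alpha\}$. Write $p(y)=\mu p(y')+(1-\mu)p(y'')$; both weights are at least $1/C$. The function $Q(\cdot,x)$ differs from $W$ by a function affine in $p$. By Lemma 2(a), the proof of (4) applies to $W$ and $\hat J$ in place of $v$ and $J$. Therefore
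$$\hat J(y)/C\le\mu Q(y',x)+(1-\mu)Q(y'',x)-Q(y,x)\le C\hat J(y).$$
The left inequality at $(x,x+1,x+2)$ gives $J(x)\le\hat J(x)\le CcL(x)$. The right inequality at $(x-\alpha,x,x+1)$ then gives $Q(x-\alpha,x)\le CcL(x)$. Hence
$$(1-\delta)F(x)=\delta\big(\mathbb E_xW(y_1)-W(x)\big)=\delta\big(\mathbb E_xQ(y_1,x)-Q(x)\big)\le CcL(x).$$
Since $N/H=(1-\delta)F+J$, the claim follows. $\square$

We now prove the proposition. Fix $M>\max(\beta,|x_0|)$ with $p(M)>1-\eta$.

**Step 1: Any trap the agent reaches lies above $M$.**

Let $z$ be a trap and let $y=z+\beta$. Then $U(z)=Hu(z)$, so
$$c\ge G(z,B)=\Phi(y,z)-Q(y).$$
Since $Q\le F$, this gives $D(z+\beta\|z)\le c$. For $c$ small, independently of $\delta$, there are therefore no traps in $[-M,M]$. In particular, the prior is not a trap.

By (9) and Lemma 3, the same display gives $N(y)\le CcL(y)$, so $N(y)\le Cc$. If $z<-M$, Lemma 2(b) yields $N(z)\le C\beta e^{-\beta}c$. By Lemmas 4(a) and 2(a), any move into $z$ then has decision value at most $C\beta^2e^{-\beta}c$. For large $\beta$ this is less than $c$, so the move is never made.

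**Step 2: The agent almost surely reaches a trap.**

Fix $\delta$, $c$, and the equilibrium. For a non-trap $x$, let $\pi(x)$ be the probability, under the true model, that beliefs started at $x$ ever reach a trap or the set $[x+1,\infty)$.

It suffices to show that $\inf\pi>0$. Indeed, the non-traps form a bounded set. By the strong Markov property, the probability of eventually reaching a trap is then bounded below over all starting points. By Lévy's zero–one law, it equals one.

Suppose instead that $\pi(x)\to0$ along a sequence of non-traps $x$. All $o(1)$ terms below refer to this sequence. We pass to subsequences freely, and go far enough along the sequence that these terms are negligible relative to $c$.

Let $n=\lfloor(\beta-1)/\alpha\rfloor$ and $x^j=x-j\alpha$ for $0\le j\le n$, so that $x^j+\beta\ge x+1$. Let $\pi_j$ be the probability of reaching a trap or $[x+1,\infty)$ from $x^j$, counting the starting point.

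Suppose $\pi_j\to0$. Then $x^j$ is eventually not a trap, and $\epsilon\sigma(x^j,B)\le\pi_j\to0$. The first move from $x^j$ is to $x^j-\alpha$ with probability at least $1-\pi_j$, so $\pi_{j+1}\le\pi_j/(1-\pi_j)\to0$. By induction, far enough along the sequence,
$$G(x^j,A)\ge c,\qquad G(x^j,B)\le c,\qquad\sigma(x^j,B)=o(1)\qquad(0\le j\le n). \tag{10}$$
In particular, Lemma 4(a) gives
$$N(x)\ge c/C. \tag{11}$$
Signals have full support. So for each fixed $t$, beliefs started at $x$ satisfy $x_t<x+1$ with probability $1-o(1)$ under *both* models.

Put $z=x+\beta$. By (5), the monotonicity of $D$, and bounded convergence,
$$Q(z,x)\ge\sum_{t\ge0}\delta^t\,\mathbb E_z\big[D(y_t\|x+1)\,\mathbf 1\{y_t\ge x+1\}\big]-o(1). \tag{12}$$
We also note that $\mathbb E_bZ_t^{-1}=1$. By Markov's inequality, for every $y\ge0$ and every $t$,
$$\mathbb P_y(\theta=b\text{ and }y_t>y-1)\ge\tfrac12(1-e^{-1})>\tfrac14 . \tag{13}$$
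We derive a contradiction in each of three cases.

*Case 1: $x\le-\beta$.* With $q=p(x+1)\le\frac12$, removing the indicators in (12) adds at most
$$H\int_0^q\xi h(\xi)\,d\xi\le Hq^2h(q)\le4HJ(x+1)\le CN(x)\le C\beta e^{-\beta}N(z).$$
Without the indicators, the sum is $\Phi(z,x+1)$, which is at least $N(z)/C$ by (9). So for large $\beta$, (6) and Lemma 3 give
$$c\ge G(x,B)\ge N(z)/C-CcL(z)-o(1).$$
Hence $N(z)\le Cc$, and so $N(x)\le C\beta e^{-\beta}c$. For large $\beta$, this contradicts (11).

*Case 2: $|x|\le\beta$.* Here $z\ge0$ and $z-1\ge x+2$. By (12) and (13),
$$Q(z,x)\ge\tfrac H4D(x+2\|x+1)-o(1).$$
By (6), (10), and Lemma 3, we also have $Q(z,x)\le c+Hc\le2Hc$. This is impossible once
$$c<\tfrac18\min_{|\xi|\le\beta}D(\xi+2\|\xi+1),$$
a bound that does not involve $\delta$.

*Case 3: $x>\beta$.* All the $x^j$ are positive. By (11) and Lemma 2(b),
$$N(x^j)\ge e^{j\alpha/2}c/C\qquad(0\le j\le n). \tag{14}$$
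We claim that
$$H\le CL(x^n). \tag{15}$$

First suppose $N(x)>16C_1c$. By Lemma 2, $N>C_1c$ throughout $[0,x+1]$. So by Lemma 4(b), some signal is surely accepted at each belief in that interval. Start the agent at $x$, and consider the event in (13) with $y=x$. On that event:

- if $x_t<0$, then $D(y_t\|x_t)\ge D(2\|0)\ge c$ for small $c$;
- if $0\le x_t<x+1$, then an update occurs in period $t+1$ with conditional probability at least $\min(\rho,1-\rho)$.

Thus $\mathbb E_x[D(y_t\|x_t)+c\mathbf 1_{t+1}]\ge c/C-o(1)$ for each $t$. By (5), $Q(x)\ge\delta Hc/C-o(1)$. Lemmas 3 and 2(b) now give
$$H=1+\delta H\le CL(x)\le CL(x^n).$$

Next suppose $N(x)\le16C_1c$. By (14), there is an integer $i\le C$ such that $N(x^j)>C_1c$ for $i\le j\le n$. By Lemma 4(b) and (10), $A$ is surely accepted at these beliefs. Let $m=n-i$, which is large when $\beta$ is large. By (10), beliefs started at $x^i$ remain in $\{x^i,\dots,x^n\}$ for $m$ periods with probability $1-o(1)$. Hence
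$$(1-\rho)c\sum_{t=1}^m\delta^t-o(1)\le Q(x^i)\le N(x^i)\le e^{2i\alpha}N(x)\le Cc .$$
So $\sum_{t=0}^m\delta^t\le C$. For large $m$, this forces $\delta^m\le\frac12$, and therefore $H\le2\sum_{t=0}^m\delta^t\le C$. This proves (15).

Finally, apply Lemma 4(c) at $x^n$, using (10) and (15). We get $N(x^n)\le CcL(x^n)^2$, so $N(x^n)\le Cc$. Since $n\alpha\ge\beta-1-\alpha$, this contradicts (14) for large $\beta$.

Thus the agent almost surely reaches a trap. By Step 1, that trap gives $b$ probability above $1-\eta$. $\square$
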